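# Two Posted Prices Make the Best Use of Bounded Memory in Distribution-free Two-arc Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salazar, Paccagnan, Agazzi and Heemels steer commuters on two parallel arcs to the system optimum by charging an artificial currency on the fast arc and paying it out on the slow one. Could a more elaborate scheme serve urgent travelers better? We compare all schemes that summarize an agent's past choices in one of $w$ account levels, allowing bids, lotteries and arbitrary dependence on her travel dates. Urgencies are i.i.d. with finite mean, and discomfort is evaluated at the target flows. We call a scheme distribution-free if no strategy obtains more than the target share of fast trips in expectation. For agents who minimize their long-run average discomfort, we prove that two posted prices with a capped balance are exactly optimal in this class, for every $w$ and every urgency distribution. If the distribution has a continuous positive density at the target quantile, the loss relative to full information is asymptotic to $C/w^2$, with $C$ explicit. No $w$-level scheme that respects the target share at a best response has a smaller constant, even if it is tailored to the distribution.

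## I. Introduction

An operator who rations a fast route without money has two tasks. The right number of people must take the route, and they should be the ones in a hurry. The Karma scheme of Salazar et al. [1] settles the first task by a conservation law: a toll and a reward in the right ratio fix the flows, whatever the distribution of urgency. For the second task, the evidence in [1] is numerical, with a discomfort 14–20% below that of a random allocation.

The scheme is offered as a simple alternative to auctions, which raises the question of what the simplicity costs. The model of [1] suggests how to make this precise. Every trip changes a balance by the same amount modulo the sum of the toll and the reward, and an agent with planning horizon $T$ keeps her balance within a range of $T+1$ such sums. Given her initial balance and her number of trips, she can therefore hold only $T+1$ different balances. This is all that the scheme remembers about her choices. We ask for the best scheme that remembers no more.

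*Related work:* Posted Karma prices were extended to several parallel arcs in [2], while Karma auctions are studied in [3], [4]. Quotas, chips and artificial currencies are known to approach efficiency in long interactions [5]–[7]. The sharpest general rates we know of are those of Balseiro et al. [8] and Blanchard and Jaillet [9]. They are orders of magnitude in the horizon or the discount factor, attained by mechanisms that know the distribution and store real-valued promised utilities. Guo and Hörner [10] find the exactly optimal mechanism for a known two-valued process, and Frankel [11] proves worst-case optimality of quotas when the agent's preferences are unknown. These works do not optimize under a memory bound. To our knowledge, neither a single optimal scheme for all distributions nor a sharp lower bound in terms of memory was known.

Several of our tools are classical. Rounding along sequences $\lfloor \xi+j\alpha\rfloor$, combined with convexity, is the idea behind Hajek's theorem on regular splittings [12]. We also use promised utilities [13] and the stop-loss decomposition of comonotone sums [14]. An inverse-square trade-off between buffering and cost is known for queues [15], and Lemma D.1 is a dual form of the minimum of Fisher information on an interval [16].

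*Statement of contributions:* We consider two arcs and i.i.d. urgencies. First, we show that the prices of [1], with a cap and with agents who optimize their long-run average, are exactly optimal among distribution-free schemes with the same number of levels. The proof pools the value functions of an arbitrary scheme into a single strategy for the posted prices. Second, under a local density assumption, we find the sharp asymptotic loss with $w$ levels. Its lower bound also covers auctions, schemes that know the distribution, and discounting agents. Third, when agents sometimes stay home and discomfort is continuous, we show that the optimum is attained in an equilibrium whose daily flows converge to the target.

*Organization:* Section II defines the schemes under comparison, and Section III describes the two-price scheme. Sections IV and V state the exact and the asymptotic optimality theorems. Section VI treats the flows, Section VII gives examples, and Section VIII concludes. The proofs are in the appendices.

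## II. Problem Formulation

### A. Central Operator's Problem

As in [1], a continuum of agents commutes over two arcs with discomforts $d_1(x_1)$ and $d_2(x_2)$. Each agent travels on each day independently with probability $P_{\rm go}>0$. The operator targets flows $x^\star>0$ with $d_1(x_1^\star)<d_2(x_2^\star)$, so the target share of fast trips is
$$\alpha=x_1^\star/P_{\rm go}\in(0,1).$$
An agent's urgencies $s_t$, called sensitivities in [1], are private and i.i.d. Their law $\rho$ on $[0,\infty)$ has finite mean $\bar s$.

Let $g_t\in\{0,1\}$ indicate a trip on day $t$, and let $y_t\in\{0,g_t\}$ indicate a fast trip. At the target flows, a trip has perceived discomfort $s_td_2-(d_2-d_1)s_ty_t$. Minimizing discomfort thus amounts to maximizing $s_ty_t$. Over $N$ days, define the *share* and the *benefit* per trip as
$$X=\frac1{NP_{\rm go}}\,\mathbb E\sum_{t=1}^N y_t,\qquad B=\frac1{NP_{\rm go}}\,\mathbb E\sum_{t=1}^N s_ty_t .$$

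We let the operator keep everything that the agent cannot influence in a finite-valued *record* $h_t$. It contains $h_{t-1}$, $g_t$ and possibly other exogenous signals. Given the entire past, the law of $h_t$ depends only on $h_{t-1}$, and $s_t$ is independent of the past and $h_t$.

**Definition II.1 (Scheme with $w$ Levels).** The agent has a level $z_t\in\{1,\dots,w\}$, and the law of $z_0$ may depend on $h_0$. On day $t$ she sees $h_t$, $z_{t-1}$ and $s_t$. She then chooses from a nonempty finite menu of lotteries over pairs $(y_t,z_t)$ with $y_t\in\{0,g_t\}$. The menu is an arbitrary function of $(t,h_t,z_{t-1})$.

**Definition II.2 (Distribution-free Scheme).** A scheme is distribution-free if every strategy has $X\le\alpha$.

**Problem 1 (Central Operator's Problem).** Given $\alpha$ and $w$, find a distribution-free scheme with $w$ levels in which the agents obtain the largest benefit.

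### B. Individual Agent's Problem

**Problem 2 (Individual Agent's Problem).** Given a scheme and $\beta\in(0,1]$, choose a strategy maximizing $\mathbb E\sum_t\beta^ts_ty_t$.

Strategies may be randomized and may use the agent's whole history. We call the solutions *best responses*, and take $\beta=1$ unless stated otherwise.

### C. Discussion

Definition II.2 is equivalent to requiring that best responses respect the share for every $\rho$, or just for every density. Indeed, let $\rho$ be uniform on $[1,1+\varepsilon]$. A best response with share at most $\alpha$ has benefit at most $(1+\varepsilon)\alpha$. Hence every strategy has $X\le B\le(1+\varepsilon)\alpha$. The largest attainable share does not depend on $\rho$, so we may let $\varepsilon\to0$.

A Karma auction with $w$ possible balances fits Definition II.1 once the population's behavior is fixed, since each bid induces a lottery over the route and the next balance. It need not satisfy Definition II.2, in which case it is covered by Section V.

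## III. The Two-price Scheme

We normalize the conservation prices of [1] to a toll $p_1=1-\alpha$ and a reward $r_2=\alpha$.

**Definition III.1 (Two-price Scheme).** The initial balance $\xi$ is uniform on $[0,1)$. A trip changes the balance from $k$ to $k+\alpha-y$. The agent may choose any $y\in\{0,1\}$ that keeps her balance in $[0,w)$.

At least one choice is always allowed. After $j$ trips, the balance is congruent to $\xi+j\alpha$ modulo 1. We put the integers $\lfloor\xi+j\alpha\rfloor$, $j\le N$, in the record $h_0$ and use $\lfloor k\rfloor+1$ as the level. This gives a scheme with $w$ levels. It is distribution-free, because at most $\lfloor\xi+j\alpha\rfloor$ of the first $j$ trips are fast, and this number has mean $j\alpha$.

There is no cap in [1], but the agents of [1, Sec. V] confine themselves to an interval of length $T+1$ in these units. After a shift of the balance, their rule is one admissible strategy for $w=T+1$.

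We express the performance of the scheme through a problem with divisible trips.

**Problem 3 (Storage Problem).** Start with stock $q_0=0$. On trip $j$, observe $s_j$, choose $0\le y_j\le\min\{1,q_{j-1}+\alpha\}$, and set
$$q_j=\min\{w-1,\;q_{j-1}+\alpha-y_j\}.$$
Let $F_n$ be the supremum of $\mathbb E\sum_{j\le n}s_jy_j$, and let $V_w=\sup_nF_n/n$.

**Lemma III.2 (Attainable Benefit).** The two-price scheme admits a strategy with $\liminf_{N\to\infty}B\ge V_w$. This strategy depends only on $\xi$ and on the urgencies of the agent's trips so far.

The proof is in Appendix A.

## IV. Optimality among Distribution-free Schemes

**Theorem IV.1 (Exact Optimality).** Let $\alpha\in(0,1)$, let $w\ge1$ be an integer, and let $\rho$ be any law on $[0,\infty)$ with finite mean. In every distribution-free scheme with $w$ levels, over any number of days, every strategy satisfies
$$B\le V_w .$$
In the two-price scheme, the strategy of Lemma III.2 has $\lim_{N\to\infty}B=V_w$.

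The proof is in Appendix B. The competing scheme may be designed for the given $\rho$, whereas the two-price scheme depends only on $\alpha$ and $w$. One scheme therefore solves Problem 1 in the long run for all distributions at once.

The idea is as follows. In any scheme, each level entitles the agent to some largest expected number of future fast trips. Her value is bounded by a concave function of this entitlement with at most $w-1$ positive slopes. A trip uses at most one unit of entitlement, so nothing is gained when a slope extends over more than one unit. Moreover, the gain from a trip is concave in the distribution of the slopes. We can therefore pool the slopes of all days into one function on $[0,w-1]$, which yields a storage policy at least as good as the scheme.

## V. Schemes that Know the Distribution

We now drop Definition II.2 and require $X\le\alpha$ only at the agents' best response.

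**Assumption 1 (Regular Quantile).** There is $\theta>0$ with $\mathbb P(s>\theta)=\alpha$. Near $\theta$, the law $\rho$ has a continuous density, with value $f>0$ at $\theta$.

An operator who observes urgencies obtains $B^\star=\mathbb E[s\,\mathbf 1_{s>\theta}]$. No allocation with $X\le\alpha$ does better, because
$$B^\star-B=\theta(\alpha-X)+\frac1{NP_{\rm go}}\,\mathbb E\sum_t g_t\,|s_t-\theta|\,\bigl|y_t-\mathbf 1_{s_t>\theta}\bigr| .\tag{1}$$

**Theorem V.1 (Sharp Cost of Bounded Memory).** Under Assumption 1, let
$$C=\frac{\pi^2\alpha^2(1-\alpha)^2}{2f}.$$

(a) As $w\to\infty$, $\;B^\star-V_w=(C+o(1))/w^2$.

(b) In every scheme with $w$ levels, for every $N$ and $\beta\in(0,1]$, every best response with $X\le\alpha$ satisfies
$$B^\star-B\ge (C-o(1))/w^2 .$$
The error term depends only on $w$, $\alpha$ and $\rho$. The bound also holds for $N=\infty$ and $\beta<1$, with $X$ and $B$ defined as upper limits.

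The proof is in Appendices C and D. Knowing the distribution and running auctions thus cannot improve the leading term. Part (b) applies, in particular, to stationary equilibria of Karma auctions with $w$ balances and i.i.d. urgencies satisfying Assumption 1.

Attaining the bound requires patient agents who optimize. If $\bar s\ne\theta$, the rule of [1], used in the two-price scheme, does not approach $B^\star$ as $T$ grows. Its urgency threshold is $0$, $\bar s$ or $\infty$, except on one unit interval of balances, where it falls linearly from $\bar s$ to $0$. The balance has density at most 1, since its fractional part is uniform. With probability at least $1/2$, the threshold is therefore at distance at least $\min\{\theta,|\bar s-\theta|,\bar s/4\}$ from $\theta$. By (1), the loss has a positive lower bound independent of $T$.

## VI. Mesoscopic Average Behavior

So far, discomfort has been evaluated at $x^\star$. For the two-price scheme, this agrees with the flows that the agents generate. As usual for a continuum, we identify flows with expectations, so $x_1(t)=\mathbb E y_t$.

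**Theorem VI.1 (Convergence and Equilibrium).** Let $0<P_{\rm go}<1$ and let $d$ be continuous. If all agents use the strategy of Lemma III.2, then
$$|x_1(t)-x_1^\star|=O(t^{-1/2}).$$
Against these flows, no agent can lower her long-run average expected discomfort by deviating.

The proof is in Appendix E. Unlike the convergence theorem of [1], it does not require commensurate prices.

## VII. Numerical Results

Take $\alpha=1/2$ and write $H(\mu)=\mathbb E(s-\mu)^+$. The integer $\lfloor2k\rfloor\in\{0,\dots,2w-1\}$ moves by $\pm1$ on each trip. If $\delta_i$ is the difference in relative value between states $i+1$ and $i$, the average-reward optimality equations are
$$V_w=\delta_0=\bar s-\delta_{2w-2},\qquad V_w=\delta_i+H(\delta_{i-1}+\delta_i)\quad(1\le i\le 2w-2).\tag{2}$$

### A. Exponential Urgency

The last case study of [1] has equal prices and exponential urgency. With $\bar s=1$, we have $H(\mu)=e^{-\mu}$, $B^\star=(1+\ln2)/2$ and $C=\pi^2/16$. Solving (2) gives the following rounded values.

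| $w$ | 1 | 2 | 4 | 7 | $\infty$ |
|---|---|---|---|---|---|
| $V_w$ | 0.500 | 0.749 | 0.818 | 0.836 | 0.847 |
| Fraction of the possible gain over random allocation | 0% | 72% | 92% | 97% | 100% |
| $w^2(B^\star-V_w)$ | 0.35 | 0.39 | 0.46 | 0.51 | 0.62 |

The case $w=7$ corresponds to the weekly horizon of [1]. By Theorem IV.1, no distribution-free scheme with as many levels has a larger benefit.

### B. The Exact Theorem Needs Distribution-freeness

Let $P_{\rm go}=1$, and let $s$ equal 1 or 25 with equal probability. Then $\delta=(10.5,\,6.5,\,2.5)$ solves (2), so $V_2=10.5$.

Consider instead the two-level scheme in which the agent chooses freely, but a fast trip bars her from the fast arc on the next day with probability $1/10$. In the long run, taking the fast arc only when $s=25$ yields $250/21\approx11.90$. This beats the $130/11\approx11.82$ obtained by taking it whenever allowed. The optimal long-run behavior thus has share $10/21<\alpha$ and benefit above $V_2$. An agent with constant urgency, however, would take the share $10/11$.

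## VIII. Conclusion

For two arcs, i.i.d. urgencies and patient optimizing agents, two posted prices with a cap make the best possible use of $w$ account levels among distribution-free schemes. Under Assumption 1, they also attain the best leading constant among all $w$-level schemes that respect the share at a best response. Our argument uses the binary choice of route and the independence of urgencies over time. We do not know whether a single scheme remains optimal for all distributions with three arcs or with persistent urgency.

## Appendix A: Proof of Lemma III.2

A storage policy that is feasible from stock 0 is feasible from any stock. Hence $F_{n+m}\ge F_n+F_m$, and $F_n/n\to V_w\le\bar s$ by Fekete's lemma. Concatenate blocks of lengths $1,2,3,\dots$, using in the block of length $n$ a policy within 1 of $F_n$. The resulting policy earns at least $nV_w-o(n)$ in its first $n$ trips.

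Run this policy independently of $\xi$, and put $Y_j=j\alpha-q_j$. Then
$$Y_j-Y_{j-1}=\max\{y_j,\;q_{j-1}+\alpha-(w-1)\}\in[y_j,1].$$
In the two-price scheme, choose
$$\hat y_j=\lfloor\xi+Y_j\rfloor-\lfloor\xi+Y_{j-1}\rfloor\in\{0,1\}.$$
The balance after trip $j$ is $q_j$ plus the fractional part of $\xi+Y_j$, so it lies in $[0,w)$. Given the urgencies, $\hat y_j$ has mean $Y_j-Y_{j-1}\ge y_j$. The number of trips in $N$ days is independent of $\xi$ and of the sequence of trip urgencies, and has mean $NP_{\rm go}$. The claim follows. ∎

## Appendix B: Proof of Theorem IV.1

A *profile* is a nonincreasing function $\lambda:[0,\infty)\to[0,\infty)$ that is eventually zero. Its *length* is the measure of $\{\lambda>0\}$. For $k,\mu\ge0$, define
$$U(k)=\int_0^k\lambda,\qquad \mathcal LU(k)=\mathbb E\max_{0\le y\le\min\{1,k\}}\bigl[sy+U(k-y)\bigr],$$
$$G_\lambda(\mu)=\sup_{k\ge0}\bigl[\mathcal LU(k)-\mu k\bigr]-\sup_{k\ge0}\bigl[U(k)-\mu k\bigr]\;\ge0 .$$
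Both $U$ and $\mathcal LU$ are bounded, concave and nondecreasing.

**Lemma B.1 (Certificate).** If $\lambda$ has length at most $w-1$ and $G_\lambda(\mu)\ge b-\mu\alpha$ for all $\mu\ge0$, then $V_w\ge b$.

*Proof.* Fix $q\in[0,w-1]$, and let $\mu\ge0$ be a supergradient of $\mathcal LU$ at $q+\alpha$. The first supremum in $G_\lambda(\mu)$ is attained there, so
$$\mathcal LU(q+\alpha)-\mu(q+\alpha)\ge b-\mu\alpha+U(q)-\mu q .$$
Thus $\mathcal LU(q+\alpha)\ge U(q)+b$. In Problem 3, choose $y_j$ to maximize $s_jy+U(q_{j-1}+\alpha-y)$. Since $U$ is constant beyond $w-1$, we get $\mathbb E[s_jy_j+U(q_j)]\ge\mathbb EU(q_{j-1})+b$. Summing gives $F_n\ge nb-U(w-1)$. ∎

**Lemma B.2 (Pooling).** Let $\lambda_1,\dots,\lambda_n$ be step profiles, each taking at most $w-1$ positive values. Let $\nu_i\ge0$ sum to 1. There is a profile $\lambda$ of length at most $w-1$ such that
$$G_\lambda(\mu)\ge\sum_i\nu_iG_{\lambda_i}(\mu)\quad\text{for all }\mu\ge0 .$$

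*Proof.* We first compute $G_\lambda$ for an arbitrary profile, extended by $+\infty$ to negative arguments. For fixed $s$, the slopes of $k\mapsto\max_y[sy+U(k-y)]$ arise by inserting a step of length 1 and height $s$ into $\lambda$. At almost every $k$, the slope is therefore the median of $\lambda(k)$, $s$ and $\lambda(k-1)$, which equals
$$\min\{s,\lambda(k-1)\}+(\lambda(k)-s)^+ .$$
Put $a(p)=\mathbb E\min\{s,p\}$ and $\tilde a(p)=\mathbb E(p-s)^+$. These functions are nondecreasing, vanish at 0, and satisfy $a(p)+\tilde a(p)=p$ and $a(\infty)=\bar s$. With $A(k)=a(\lambda(k-1))$ and $\tilde A(k)=\tilde a(\lambda(k))$, we obtain
$$G_\lambda(\mu)=\int_0^\infty\Bigl[\bigl(A(k)+\tilde A(k)-\mu\bigr)^+-\bigl(\lambda(k)-\mu\bigr)^+\Bigr]dk .\tag{3}$$

Second, we shorten the steps. Suppose that $\lambda$ is constant on $(k_0,k_1)$, with $k_1>k_0+1$. The integrand of (3) vanishes on $(k_0+1,k_1)$. Deleting this interval and closing the gap preserves the pairs $(\lambda(k-1),\lambda(k))$ at almost all remaining points, and hence preserves $G_\lambda$. We may therefore assume that every positive step of every $\lambda_i$ has length at most 1. Each $\lambda_i$ then has length at most $w-1$.

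Third, we write $G_\lambda(\mu)$ as a minimum. For every $c\in[0,\mu]$,
$$(A+\tilde A-\mu)^+\le(A-c)^++(\tilde A-\mu+c)^+ .\tag{4}$$
Some $c$ gives equality almost everywhere. Indeed, $A$ and $\tilde A$ are nonnegative, nonincreasing and eventually zero. Let $k^*=\inf\{k\ge0:A(k)+\tilde A(k)\le\mu\}$, and read left limits at 0 as $+\infty$. Then
$$A(k^*+)+\tilde A(k^*+)\le\mu\le A(k^*-)+\tilde A(k^*-).$$
We can thus choose $c\in[A(k^*+),A(k^*-)]$ with $\mu-c\in[\tilde A(k^*+),\tilde A(k^*-)]$. Both $A-c$ and $\tilde A-\mu+c$ are then nonnegative before $k^*$ and nonpositive after it, which gives equality in (4). Consequently,
$$G_\lambda(\mu)=\min_{0\le c\le\mu}\Bigl\{(\bar s-c)^++\int_0^\infty\psi_{c,\mu}(\lambda(k))\,dk\Bigr\},\tag{5}$$
where $\psi_{c,\mu}(p)=(a(p)-c)^++(\tilde a(p)-\mu+c)^+-(p-\mu)^+$ and $\psi_{c,\mu}(0)=0$.

Finally, multiply the lengths of the positive steps of $\lambda_i$ by $\nu_i$, and arrange the steps from all $i$ by decreasing height. The resulting profile $\lambda$ has length at most $w-1$, and
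$$\int\psi_{c,\mu}(\lambda)=\sum_i\nu_i\int\psi_{c,\mu}(\lambda_i)$$
for all $0\le c\le\mu$. The minimum of an average is at least the average of the minima, so (5) proves the claim. ∎

*Proof of the theorem.* Given $h_t=h$ and $z_t=z$, let $u_t(h,z)$ be the largest expected total benefit on days $t+1,\dots,N$. Let $m_t(h,z)$ be the largest expected number of fast trips on these days. The two maxima may be attained by different strategies. Define $\hat u_t(h,z)$ and $\hat m_t(h,z)$ in the same way for days $t,\dots,N$, given $h_t=h$ and $z_{t-1}=z$, before $s_t$ is seen. For $\mu\ge0$, set
$$W_t=\max_z\,[u_t(h_t,z)-\mu m_t(h_t,z)],\qquad \hat W_t=\max_z\,[\hat u_t(h_t,z)-\mu\hat m_t(h_t,z)].$$
The record is exogenous, so $u_{t-1}(h_{t-1},z)=\mathbb E[\hat u_t(h_t,z)\mid h_{t-1}]$, and likewise for $m$. Hence
$$W_{t-1}\le\mathbb E[\hat W_t\mid h_{t-1}].\tag{6}$$

Fix $t$ and $h$, and let $\underline m=\min_zm_t(h,z)$. Consider the least nondecreasing concave function on $[\underline m,\infty)$ lying above the $w$ points $(m_t(h,z),u_t(h,z))$. It has the form $\underline u+U(\,\cdot-\underline m)$, where $U$ comes from a step profile $\lambda_{t,h}$ with at most $w-1$ positive values. Moreover,
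$$W_t=\underline u-\mu\underline m+\sup_{k\ge0}[U(k)-\mu k].$$

Take a lottery in the menu at $(t,h,z)$, and let $\bar y,\bar m,\bar u$ be the means of $y_t,m_t,u_t$ under it. Then $\bar m\ge\underline m$ and $\bar y+\bar m\le\hat m_t(h,z)$. With $k=\hat m_t(h,z)-\underline m$, this gives $\bar y\le\min\{1,k\}$. By Jensen's inequality and monotonicity,
$$\bar u\le\underline u+U(\bar m-\underline m)\le\underline u+U(k-\bar y).$$
It follows that $\hat u_t(h,z)\le\underline u+\mathcal LU(k)$ if $g_t=1$, and $\hat u_t(h,z)\le\underline u+U(k)$ if $g_t=0$. Subtracting $\mu\hat m_t(h,z)$ and maximizing over $z$ yields
$$\hat W_t\le W_t+g_t\,G_{\lambda_{t,h_t}}(\mu).\tag{7}$$

We have $W_N=0$ and $\mathbb Eu_0(h_0,z_0)\ge NP_{\rm go}B$. Since the scheme is distribution-free, $\mathbb Em_0(h_0,z_0)\le NP_{\rm go}\alpha$. Summing (6) and (7) gives
$$B-\mu\alpha\le\sum_{(t,h):\,g_t=1}\frac{\mathbb P(h_t=h)}{NP_{\rm go}}\;G_{\lambda_{t,h}}(\mu)\qquad\text{for all }\mu\ge0 .$$
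The weights sum to 1, and neither they nor the profiles depend on $\mu$. Lemmas B.2 and B.1 now give $B\le V_w$. Applying this bound to the two-price scheme, together with Lemma III.2, proves the last assertion. ∎

## Appendix C: Proof of Theorem V.1(a)

We prove the upper bound on $B^\star-V_w$. The lower bound follows from part (b), applied to best responses in the two-price scheme as $N\to\infty$.

Write $\sigma^2=\alpha(1-\alpha)$, $S(\mu)=\mathbb P(s>\mu)$ and $D(\mu)=H(\mu)+\mu\alpha-B^\star$, with $H(\mu)=\mathbb E(s-\mu)^+$. The function $D$ is convex, and $D(\mu)\sim f(\mu-\theta)^2/2$ as $\mu\to\theta$. By Lemma B.1, we have $V_w\ge B^\star-\varepsilon$ whenever some profile of length at most $w-1$ satisfies
$$H(\mu)-G_\lambda(\mu)\le\varepsilon+D(\mu)\quad\text{for all }\mu\ge0 .\tag{8}$$

Fix $\gamma\in(0,1)$. Choose $r\in(0,\theta)$ such that, for $|\mu-\theta|\le r$,
$$D(\mu)\ge\gamma f(\mu-\theta)^2/2,\qquad S(\mu)(1-S(\mu))\le\sigma^2/\gamma .$$
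By convexity, $D\ge D_0:=\gamma fr^2/2$ outside this interval. Put $\kappa=2\gamma^3/\sigma^2$, and choose $\delta>0$ with $e^{\kappa f\delta}\le1/\gamma$ and $\kappa f\delta^2/(8\gamma)\le D_0$. For $0<\varepsilon\le f\delta^2/2$, define
$$\varphi(\mu)=\varepsilon+\tfrac f2\min\{(\mu-\theta)^2,\delta^2\}\le f\delta^2 .$$
Let $\ell$ solve $\ell'=-\kappa\varphi(\ell)$ with $\ell(1)=M:=\bar s/\alpha$, and take $\lambda=\ell^+$ on $[0,\infty)$.

For $\mu\ge M$, inequality (8) holds because $G_\lambda(\mu)\ge0\ge B^\star-\mu\alpha$.

For $\mu\in[0,M]$, choose $k_0\ge1$ with $\ell(k_0)=\mu$. Since $\varphi$ is $f\delta$-Lipschitz, $\log\varphi(\ell(\cdot))$ is $\kappa f\delta$-Lipschitz. Hence $\lambda$ is Lipschitz on $[k_0-1,k_0+1]$ with constant $L=\kappa\varphi(\mu)/\gamma$. The function $U(k)-\mu k$ is maximal at $k_0$, and its value at $k_0+\zeta$ is smaller by at most $L\zeta^2/2$ for $|\zeta|\le1$. Using $k=k_0+S(\mu)$ and $y=\mathbf 1_{s>\mu}$ in the definition of $G_\lambda$ gives
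$$H(\mu)-G_\lambda(\mu)\le\frac{\kappa\varphi(\mu)}{2\gamma}\,S(\mu)(1-S(\mu)).$$
If $|\mu-\theta|\le r$, the right side is at most $\gamma\varphi(\mu)\le\varepsilon+D(\mu)$. Otherwise it is at most $\kappa f\delta^2/(8\gamma)\le D(\mu)$. This proves (8).

The length of $\lambda$ is
$$1+\int_0^M\frac{d\mu}{\kappa\varphi(\mu)}\le1+\frac1\kappa\Bigl(\pi\sqrt{\frac2{f\varepsilon}}+\frac{2M}{f\delta^2}\Bigr)=\gamma^{-3}\sqrt{C/\varepsilon}+K,$$
with $K$ independent of $\varepsilon$. For large $w$, we may thus take $\varepsilon=\gamma^{-6}C/(w-1-K)^2$. Letting $w\to\infty$ and then $\gamma\to1$ completes the proof. ∎

## Appendix D: Proof of Theorem V.1(b)

We track the dispersion of the agents' continuation values. Eliciting urgency increases it, and undoing the increase requires distorting the allocation.

For a finite-valued random variable $R$ with nondecreasing quantile function $Q_R$, and for $\tau\in[0,1]$, let
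$$\Gamma_\tau(R)=\min_c\mathbb E\bigl[\tau(R-c)^++(1-\tau)(c-R)^+\bigr]=\tau\,\mathbb ER-\int_0^\tau Q_R .$$
The first expression shows that $\Gamma_\tau$ is nonnegative, subadditive, positively homogeneous, invariant under adding constants, and at most $\mathbb E|R|$.

**Lemma D.1 (Weight).** For each $\gamma\in(0,1)$ there is a step function $\omega\ge0$ on $[0,1]$ with $(\int\sqrt\omega)^2\ge2\pi\gamma$ such that, for all $R$,
$$\Phi(R):=\int_0^1\omega(\tau)\Gamma_\tau(R)\,d\tau\le\sqrt{\mathbb ER^2}.$$

*Proof.* Parametrize $\tau\in(0,1)$ by $\phi\in(-\pi/2,\pi/2)$, with $d\tau=\frac2\pi\cos^2\phi\,d\phi$, and put $\Omega(\tau)=\tan\phi$. Then $\Omega(1/2)=0$, $\int\Omega^2=1$ and $\int\sqrt{\Omega'}=\sqrt{2\pi}$. Choose a step function $0\le\omega\le\Omega'$ with $(\int\sqrt\omega)^2\ge2\pi\gamma$. Its primitive $\Omega_0$ vanishing at $1/2$ satisfies $|\Omega_0|\le|\Omega|$. Integration by parts gives $\Phi(R)=\int\Omega_0\,(Q_R-\mathbb ER)$, and the Cauchy–Schwarz inequality gives the bound. ∎

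Fix $\gamma$ and $\omega$, and let $n_0$ be the number of jumps of $\omega$. Choose $r\in(0,\theta)$ small, and put $s_\pm=\theta\pm r$. We require the density on $[s_-,s_+]$ to be positive and at most $f_+$, where
$$s_+\sqrt{f_+}\le\theta\sqrt f/\gamma,\qquad s_-\mathbb P(s<s_-)\ge\gamma\theta(1-\alpha),\qquad s_-\mathbb P(s>s_+)\ge\gamma\theta\alpha .\tag{9}$$
Below, $\sigma^2=\alpha(1-\alpha)$, and $K$ denotes constants depending only on $\alpha,\rho,\gamma$.

*Step 1: the dispersion recursion.* Let $v_t(h,z)$ be the maximum of $\mathbb E\sum_{t'>t}\beta^{t'-t}s_{t'}y_{t'}$ given $h_t=h$ and $z_t=z$. A best response almost surely selects a lottery maximizing $s_t\bar y+\bar v$, where $\bar y$ and $\bar v$ are the means of $y_t$ and $v_t$ under the lottery.

Fix $t$ and condition on $h_t$. Abbreviate $z=z_{t-1}$, $s=s_t$, $y=y_t$ and $v=v_t(h_t,z_t)$. Under this conditional law, define
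$$b=\mathbb E[sy\mid z],\qquad \tilde v=\mathbb E[v\mid z],\qquad \Phi_t=\Phi(v).$$
By Bellman's equation, $v_{t-1}(h_{t-1},z)$ is $\beta$ times the average of $b+\tilde v$ over $h_t$ given $h_{t-1}$. The law of $z$ is the same given $h_t$ as given $h_{t-1}$. Since $\Phi$ is nonnegative and sublinear and $\beta\le1$,
$$\Phi_{t-1}\le\mathbb E\bigl[\Phi(b)+\Phi(\tilde v)\mid h_{t-1}\bigr].\tag{10}$$
On a travel day, put $e(z)=\mathbb E\bigl[|s-\theta|\,|y-\mathbf 1_{s>\theta}|\bigm|z\bigr]$, and let $\bar e$ be its mean over $z$.

*Step 2: a bound on $\Phi(b)$.* On a day without travel, $b=0$. On a travel day, let $\eta(s)=\mathbb E[y\mid z,s]-\mathbf 1_{s>\theta}$. Then
$$b-B^\star=\int s\,\eta\,d\rho,\qquad e(z)=\int|s-\theta|\,|\eta|\,d\rho .$$
The region outside $[s_-,s_+]$ contributes at most $(1+\theta/r)e(z)$ to $|b-B^\star|$. On each of $[s_-,\theta]$ and $[\theta,s_+]$, the measure $|\eta|\,d\rho$ has density at most $f_+$, so its mass $\nu$ satisfies $\nu^2/(2f_+)\le e(z)$. The function $\eta$ has opposite signs on these two intervals. Together they therefore contribute at most $s_+\sqrt{2f_+e(z)}$ in absolute value. Apply Lemma D.1 to this part and $\Gamma_\tau(R)\le\mathbb E|R|$ to the other. By (9),
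$$\Phi(b)\le\gamma^{-1}\theta\sqrt{2f\bar e}+K\bar e .\tag{11}$$

*Step 3: a bound on $\Phi(v)-\Phi(\tilde v)$.* Order the levels $z$ of positive probability by increasing $\tilde v$. Assign to them consecutive subintervals of $[0,1]$ of lengths $\mathbb P(z)$. Let $\tau$ lie in the interval $[\tau_0,\tau_1]$ of a level $z^*$. Set $\chi(z)=1$ for earlier levels, $\chi(z)=0$ for later ones, and $\chi(z^*)=(\tau-\tau_0)/(\tau_1-\tau_0)$.

Let $c$ attain the minimum in $\Gamma_\tau(v)$. Since $\mathbb E\chi=\tau$ and $\int_0^\tau Q_{\tilde v}=\mathbb E[\chi v]$, we have $\Gamma_\tau(\tilde v)=\mathbb E[(\tau-\chi)(v-c)]$. Hence
$$\begin{aligned}\Gamma_\tau(v)-\Gamma_\tau(\tilde v)&=\mathbb E\bigl[\chi(v-c)^++(1-\chi)(c-v)^+\bigr]\\&\ge(\tau-\tau_0)\,\mathbb E[(v-c)^+\mid z^*]+(\tau_1-\tau)\,\mathbb E[(c-v)^+\mid z^*].\end{aligned}\tag{12}$$
In particular, $\Phi(\tilde v)\le\Phi(v)$ on every day.

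Now consider a travel day. If $(\bar y,\bar v)$ and $(\bar y',\bar v')$ are optimal at level $z^*$ for urgencies $s<s'$, the two optimality inequalities give
$$\bar y\le\bar y',\qquad \bar v-\bar v'\ge s(\bar y'-\bar y)\ge0 .\tag{13}$$
Choose optimal pairs $(\bar y_\pm,\bar v_\pm)$ for $s_\pm$, and set $J=\bar y_+-\bar y_-\in[0,1]$. By (13) and Jensen's inequality,
$$\mathbb E[(v-c)^+\mid z^*]\ge\mathbb P(s<s_-)(\bar v_--c)^+,\qquad \mathbb E[(c-v)^+\mid z^*]\ge\mathbb P(s>s_+)(c-\bar v_+)^+ .$$
Also, $(\bar v_--c)^++(c-\bar v_+)^+\ge\bar v_--\bar v_+\ge s_-J$. With (9) and (12), this gives
$$\Gamma_\tau(v)-\Gamma_\tau(\tilde v)\ge\gamma\theta J\,\Lambda(\tau),\qquad \Lambda(\tau):=\min\{(1-\alpha)(\tau-\tau_0),\;\alpha(\tau_1-\tau)\}.$$

By (13) again,
$$e(z^*)\ge\bar y_-\int_{s_-}^\theta(\theta-s)\,d\rho+(1-\bar y_+)\int_\theta^{s_+}(s-\theta)\,d\rho ,$$
so $1-J\le Ke(z^*)$. Since $\Lambda(\tau)\le\mathbb P(z^*)$ and $\mathbb P(z^*)e(z^*)\le\bar e$, we conclude that
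$$\Gamma_\tau(v)-\Gamma_\tau(\tilde v)\ge\gamma\theta\Lambda(\tau)-K\bar e .$$

Cut the intervals of the levels at the jumps of $\omega$. This produces at most $w+n_0$ intervals, with lengths $l_i$ and constant weights $\omega_i$. On each of them, $\Lambda$ dominates the triangle with slopes $1-\alpha$ and $-\alpha$ based on that interval, whose area is $\sigma^2l_i^2/2$. By Cauchy–Schwarz,
$$\sum_i\omega_il_i^2\ge\frac{(\int\sqrt\omega)^2}{w+n_0}\ge\frac{2\pi\gamma}{w+n_0}.$$
Therefore, on a travel day,
$$\Phi(v)-\Phi(\tilde v)\ge\frac{\gamma^2\theta\pi\sigma^2}{w+n_0}-K\bar e .\tag{14}$$

*Step 4: summation.* Insert (11) and (14) into (10), and sum over $t$. We have $\Phi_0\ge0$ and $\Phi_N=0$. By (1) and $X\le\alpha$, the average of $\bar e$ over trips is at most $\varepsilon:=B^\star-B$. Concavity of the square root gives
$$\frac{\gamma^2\theta\pi\sigma^2}{w+n_0}\le\gamma^{-1}\theta\sqrt{2f\varepsilon}+K\varepsilon .\tag{15}$$
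The constants do not depend on the scheme, on $N$ or on $\beta$. Hence $w^2\varepsilon\ge\gamma^6C-o(1)$ uniformly, and $\gamma<1$ was arbitrary.

If the horizon is infinite and $\beta<1$, then $0\le v_t\le\bar s/(1-\beta)$, so $\Phi_t$ is bounded. Summing over the first $N$ days adds an error $O(1/N)$ per trip. Letting $N\to\infty$ along a sequence on which the benefit tends to its upper limit yields (15) again. ∎

## Appendix E: Proof of Theorem VI.1

Let $\bar k_j\in[0,w)$ be the expected balance after $j$ trips. Let $n_t$ be the number of trips up to day $t$, which is binomial. The strategy does not use the travel dates, so the mean balance after day $t$ is $\mathbb E\bar k_{n_t}$. The balance update gives
$$x_1(t)-x_1^\star=\mathbb E\bar k_{n_{t-1}}-\mathbb E\bar k_{n_t}.$$
By unimodality, the total variation distance between the laws of $n_{t-1}$ and $n_t$ is $P_{\rm go}\max_j\mathbb P(n_{t-1}=j)=O(t^{-1/2})$. This proves the first claim.

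Under any strategy, replacing $d(x(t))$ by $d(x^\star)$ changes the expected discomfort on day $t$ by at most $\bar s\,\|d(x(t))-d(x^\star)\|_\infty$, which tends to zero. Long-run averages are thus the same as at $x^\star$. By Theorem IV.1, no strategy has benefit above $V_w$ on any horizon, and the given strategy attains $V_w$ in the limit. ∎
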